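# Can Variational Monte Carlo Escape Heavy Tails?

Claude

*Autonomous unpublished manuscript*

## Nodal Poles at Every Parameter and Rigidity of the Exceptions

**Abstract.** Grohs and Nobile proved that the estimators of variational Monte Carlo (VMC) are heavy-tailed for generic parameters of a Slater–Jastrow ansatz. Optimized parameters need not be generic, so we ask which wave functions are exceptional. We prove that, for five or more electrons, the product of a real-analytic antisymmetric function and a Jastrow factor with electron–electron cusps always has a local energy with a pole along a nodal hypersurface, and hence a power-law tail. This covers every finite expansion in determinants of analytic orbitals, and the Psiformer at every size and every value of its network weights. If the wave function vanishes to first order when two like-spin electrons meet, the third moment is infinite. The number five is optimal. Without cusps, exceptions exist but are rigid. Under a rank condition on the orbitals, a bare Slater determinant can have a finite third moment only if it is a Kohn–Sham determinant, and an analytic pair correlation between two spin determinants can avoid a pole only if it is Gaussian.

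## 1 Introduction

### 1.1 Motivation

VMC minimizes the Rayleigh quotient of $\mathcal H=-\Delta+\mathcal V$ over a family $\psi_\theta$ of $N$-electron wave functions. It draws $X\sim\psi_\theta^2/\|\psi_\theta\|_{L^2}^2$ and estimates the energy and its gradient through

$$E=\frac{\mathcal H\psi_\theta}{\psi_\theta}(X),\qquad W=\frac{\nabla_\theta\psi_\theta}{\psi_\theta}(X),\qquad Z=EW-\mathbb E[E]\,\mathbb E[W].\tag{1}$$

For a Slater–Jastrow ansatz with sufficiently many Slater-type orbitals, Grohs and Nobile [6, Theorem 2.4] show that $\mathbb E|E|^3=\mathbb E|Z|^{3/2}=\infty$ on a dense open set of parameters. Their proof perturbs the orbitals, so it does not decide the matter at any prescribed parameter. Yet the parameters that matter are selected by an optimizer, whose target is a function with constant local energy. This raises the following question.

> Which wave functions lie in the exceptional set? Can a good choice of parameters, or a more flexible Jastrow factor, remove the heavy tails?

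For $\psi=e^UF$, a pole of the local energy at the regular zeros of $F$ is avoided only if

$$\Delta F+2\nabla U\cdot\nabla F=0\qquad\text{wherever } F=0,\ \nabla F\neq0.\tag{2}$$

Condition (2) is much weaker than the Schrödinger equation. It does not involve the potential, and it prescribes only the normal derivative of $U$ on the nodal surface. Near any one regular zero it can therefore be satisfied by a choice of $U$. We show that there are nevertheless strong obstructions to satisfying it everywhere.

### 1.2 Contributions

#### 1.2.1 Heavy Tails at Every Parameter

Jastrow factors are given cusps in order to cancel the Coulomb singularities of the local energy [7]. Our first result shows that these cusps force a singularity on the nodal surface.

**Theorem 1.1 (Colloquial Version of Theorem 2.4).** *Let $N\ge5$ and $\psi=e^UF\neq0$. Suppose that $F$ is real-analytic away from the nuclei and antisymmetric in two of the electrons, and that $U$ has a nonzero cusp for each pair of electrons. Then $E$ has a power-law tail. If $F$ vanishes to first order when the two electrons meet, then $\mathbb E|E|^3=\infty$.*

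No genericity or expressivity is assumed, and $U$ may contain many-body terms. For the ansatz of [6] with such a Jastrow factor and a large enough basis, we deduce that $Z$ has infinite variance at every parameter (Corollary 2.5).

**Remark 1.2.** In the Psiformer [5], interelectronic distances enter only through a Jastrow factor with Kato cusps. The determinants are built from tanh, softmax and electron–nucleus features, all of which are analytic away from the nuclei. Theorem 1.1 therefore applies to every nonzero Psiformer wave function with $N\ge 5$, however large the network and however it was trained. It does not apply to FermiNet [13], whose determinants receive $|x_i-x_j|$ as input.

**Remark 1.3.** Theorem 1.1 is false for $N=3$ and $N=4$, where Slater–Jastrow functions with correct cusps can have bounded local energy (Proposition 2.6).

**Remark 1.4.** A function as in Theorem 1.1 is not an eigenfunction of $-\Delta+\mathcal V$ for any $N$-body potential that is locally bounded away from collisions. Thus no exactly solvable model of five or more electrons has an eigenfunction of this form.

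#### 1.2.2 Rigidity of the Exceptions

Without cusps there are exceptional wave functions for every $N$. For single determinants we show that they are severely restricted.

**Theorem 1.5 (Colloquial Version of Theorems 3.2 and 3.3).** *Assume a nondegeneracy condition on the analytic orbitals.*

*(i) If a bare Slater determinant has $\mathbb E|E|^3<\infty$, then its orbitals can be chosen as eigenfunctions of a single local operator $-\Delta+v$. Conversely, such a determinant has no nodal pole away from the common zeros of its orbitals.*

*(ii) If two spin determinants are coupled by an analytic pair factor $e^{u(r)}$ and $\mathbb E|E|^3<\infty$, then $u(r)=\kappa r^2+\kappa'$.*

Part (i) says that a moment condition on a Monte Carlo estimator forces a system of differential equations on all of space.

### 1.3 Related Work

Besides [6], the closest work is that of Trail [14], who identified the nodal tails. He also pointed out exceptions: few-electron states whose nodes are fixed by symmetry [1], and determinants that solve a one-body problem. The converse statement in Theorem 1.5(i) is thus his. He remarks without proof that Jastrow factors restore the singularity, and regards it as unavoidable in practice. To our knowledge, neither a proof valid at all parameters nor the necessity in Theorem 1.5 has appeared. Trail also counts Hartree–Fock determinants among the exceptions. Under our rank condition, this is correct only when they happen to be Kohn–Sham determinants. See [4] for the history, and [10, 15] for recent remedies that modify the estimator or the sampling law.

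Obstructions at many-particle coalescence points are classical. They prevent power-series solutions of the helium equation [2] and cause discontinuities of the local energy [12]. Our obstruction is independent of the potential and produces a pole away from all collisions. Parent Hamiltonians for pure Jastrow products are constructed in [3], and the Gaussian case of Theorem 1.5(ii) corresponds to the harmonic model of Moshinsky [11].

Lemma 2.7 adapts the computation in [14] and [6, Lemma 2.5]. Lemma 2.8 is a real form of the classical Puiseux theorem with parameters. Following analytic arcs through singular points is a familiar device in real geometry [9].

### 1.4 Notation

We write $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{3\times N}$ and $r_{ij}=|x_i-x_j|$, and $\hat{\mathbf x}_i$ for $\mathbf x$ with $x_i$ omitted. The set $\Omega$ is $\mathbb R^3$ with finitely many nuclei removed, and $\Omega^N_*$ consists of the configurations in $\Omega^N$ with distinct points. Wave functions are real, "analytic" means real-analytic, and a *hypersurface* is a nonempty analytic submanifold of codimension one, not necessarily closed. A zero of $F$ is *regular* if $\nabla F\ne0$ there. The order of vanishing of $F$ at $\mathbf a$ is $\operatorname{ord}_{\mathbf a}F$.

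### 1.5 Outline

Section 2 proves Theorem 1.1, its consequence for the gradient, and its sharpness. Section 3 proves Theorem 1.5.

## 2 Non-existence of Moments at Every Parameter

### 2.1 Formulation of the Main Results

**Setting 2.1 (Hamiltonian and Wave Function).** Let $\mathcal H=-\Delta+\mathcal V$ with $\mathcal V$ locally bounded on $\Omega_*^N$. Let $\psi=e^UF\in L^2\setminus\{0\}$, where $U\in C^2(\Omega^N_*)$ and $F$ is analytic on $\Omega^N$. Define $E$ by (1). Whenever $Z$ is mentioned, $\psi$ belongs to a parametrized family, $\nabla_\theta\psi$ is continuous on $\Omega_*^N$, and $E$ and $W$ are integrable.

**Definition 2.2.** A point $\mathbf x\in\Omega_*^N$ is a *nodal pole of multiplicity $k\ge1$* if $\psi=t^km$ near $\mathbf x$, where $t$ is analytic with a regular zero at $\mathbf x$ and $m$ is $C^2$ with $m(\mathbf x)\neq0$. For $k=1$ we also require $\Delta\psi(\mathbf x)\ne0$, and call the pole *simple*.

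All nearby points of $\{t=0\}$ are then nodal poles too, so they fill a hypersurface. There is no simple nodal pole if and only if (2) holds on $\Omega_*^N$.

**Setting 2.3 (Antisymmetry and Cusps).** Assume Setting 2.1 and the following.

1. $F\circ\tau=-F$, where $\tau$ exchanges $x_1$ and $x_2$.
2. There are a point $\mathbf a=(a,\dots,a)\in\Omega^N$ and nonzero reals $\gamma_{ij}$ such that, with
$$R=\sum_{i<j}\gamma_{ij}r_{ij},$$
the gradient $\nabla(U-R)$ has a finite limit as $\mathbf x\to\mathbf a$ in $\Omega_*^N$.

Let $\ell$ be the generic order of vanishing of $F$ along $\{x_1=x_2\}$. It is odd by item 1.

Item 2 holds if $U$ is a $C^2$ function of the positions and of the distances $r_{ij}$ whose partial derivatives in the $r_{ij}$ are nonzero at $\mathbf a$. The usual Jastrow factors with Kato cusps have this form. The case $\ell=1$ is the one for which the standard like-spin cusp condition is designed.

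**Theorem 2.4.** *Assume Setting 2.3. Suppose that $N\ge5$, or that $N\in\{3,4\}$ and $\operatorname{ord}_{\mathbf a}F<N-1$. Then $\psi$ has a nodal pole of odd multiplicity $k\le\ell$. Consequently, for some $c>0$ and all large $\lambda$,*

$$\mathbb P(|E|>\lambda)\ge c\,\lambda^{-\max\{3,\ \ell+1/2\}}.$$

*In particular, $\mathbb E|E|^3=\infty$ if $\ell=1$. If $\nabla_\theta\psi\neq0$ at such a pole, then $\mathbb E|Z|^2=\infty$, and $\mathbb E|Z|^{3/2}=\infty$ if also $\ell=1$.*

The alternative for $N=3,4$ covers the usual $1s^22s$ and $1s^22s^2$ determinants of lithium and beryllium. The dependence on $\ell$ cannot simply be omitted: if $F$ is the cube of an analytic function, the integrand $|\mathcal H\psi|^3/|\psi|$ of the third moment is locally bounded on $\Omega_*^N$.

In the ansatz of [6], $F$ is a sum of $B$ Slater determinants. Each orbital is a linear combination, with its own free coefficients and exponents, of the functions

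$$Y_{l,m}(x/|x|)\,|x|^{l+j}e^{-\alpha_i|x|},\qquad 0\le l\le L,\quad |m|\le l,\quad 0\le j<K,\quad 1\le i\le I.$$

**Corollary 2.5.** *Consider this ansatz with $N\ge5$, $L\ge1$, and a Jastrow factor satisfying item 2 of Setting 2.3. Let $\theta$ be any parameter for which Setting 2.1 holds and each orbital has at least $N/K$ distinct exponents. Then $\mathbb E|Z|^2=\infty$. If $\ell=1$, which is automatic for $B=1$, then*

$$\mathbb E|E|^3=\mathbb E|Z|^{3/2}=\infty.$$

For $K\ge N$ the condition on the exponents is void. The next result shows that the restrictions on $N$ and on $\operatorname{ord}_{\mathbf a}F$ in Theorem 2.4 are optimal. Its first example has the known exact node of the $p^3$ quartet state [1].

**Proposition 2.6.** *Let $u(r)=r/(4+4r)$, $U=\sum_{i<j}u(r_{ij})$ and $\mathcal V=\sum_{i<j}2/r_{ij}+\sum_iv(x_i)$. The local energy of $e^UF$ is bounded in both of the following cases:*

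*(i) $N=3$, $v(x)=-\zeta/|x|$ with $\zeta>0$, and $F=\det(x_1,x_2,x_3)\,e^{-\frac\zeta4\sum_i|x_i|}$;*

*(ii) $N=4$, $v(x)=4|x|^2$, and $F=\det(x_2-x_1,x_3-x_1,x_4-x_1)\,e^{-\sum_i|x_i|^2}$.*

### 2.2 Proof of the Main Results

We follow the nodal surface along analytic arcs through the point $\mathbf a$ where all electrons meet. On passing through $\mathbf a$, the vector $\nabla R$ changes sign, while the other terms in (2) cannot jump. This forces $\nabla R$ to be tangent to a limiting algebraic cone. We then show that no such cone exists for $N\ge5$.

We use two standard facts about analytic sets. The first follows from their stratification, and the second from Weierstrass preparation together with resultants and discriminants; see [8, Chapter 6] for these tools.

- **(F1)** If an analytic function on a connected manifold takes both signs, then it vanishes to a constant odd order along some hypersurface.
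- **(F2)** The common zero set of two coprime real polynomials contains no hypersurface. Neither does $\{G=0,\nabla G=0\}$ if $G$ is square-free. Both statements also hold for analytic germs, in a small neighbourhood of the base point.

We first record the tails caused by a pole.

**Lemma 2.7.** *Suppose that $\psi$ has a nodal pole of multiplicity $k$. Put $(p,q)=(3,\frac32)$ if $k=1$, and $(p,q)=(k+\frac12,\frac{2k+1}{k+2})$ if $k\ge2$. Then $\mathbb P(|E|>\lambda)\ge c\lambda^{-p}$ for large $\lambda$. If $\nabla_\theta\psi\ne0$ at the pole, then also $\mathbb P(|Z|>\lambda)\ge c\lambda^{-q}$. In all cases $q<2$.*

*Proof.* Use $t$ as a coordinate in a small neighbourhood of the pole. The part of this neighbourhood where $|t|<\delta$ has probability at least $c\delta^{2k+1}$. For $k=1$ we have $|\mathcal H\psi/\psi|\ge c/|t|$ there, since $\mathcal V$ is locally bounded. For $k\ge2$,

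$$\frac{\mathcal H\psi}{\psi}=-k(k-1)\frac{|\nabla t|^2}{t^2}+O(|t|^{-1}).$$

Under the additional hypothesis, $|\nabla_\theta\psi/\psi|\ge c|t|^{-k}$. Choosing $\delta$ as a small multiple of the appropriate power of $\lambda$ gives both bounds. ∎

The next lemma supplies the arcs. It is essential that the exponent $e$ is odd.

**Lemma 2.8.** *Let $M$ be an analytic manifold and let $g$ be analytic near $\{0\}\times M\subset\mathbb R\times M$. Suppose that $g(0,\cdot)$ vanishes to a constant odd order $\mu$ along a hypersurface $\Gamma\subset M$. Then there are a nonempty connected open set $\Gamma'\subset\Gamma$, an odd integer $e\geq 1$, and an analytic map $\eta:(-s_0,s_0)\times\Gamma'\to M$ such that*

$$\eta(0,y)=y,\qquad g(s^e,\eta(s,y))=0.$$

*Proof.* Choose local coordinates $(y,\sigma)$ with $\Gamma=\{\sigma=0\}$. By Weierstrass preparation we may replace $g$ by a monic polynomial in $\sigma$ of degree $\mu$, with coefficients analytic in $(\varepsilon,y)$ and with $g(0,y,\sigma)=\sigma^\mu$.

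The discriminant of its square-free part has the form $\varepsilon^j\delta(\varepsilon,y)$ with $\delta(0,\cdot)\not\equiv0$. Choose a real $y_0$ with $\delta(0,y_0)\ne0$, and a complex polydisc $\mathbb D\times\mathbb B$ centred at $(0,y_0)$ on which $\delta\ne0$. Over $(\mathbb D\setminus\{0\})\times\mathbb B$, the complex zeros of $g$ form an unramified covering. Each component $C$ has a degree $e_C$ and a constant root multiplicity $\mu_C$, and

$$\sum_C e_C\mu_C=\mu.$$

Complex conjugation permutes the components and preserves these numbers. Since $\mu$ is odd, it fixes a component of odd degree $e$.

The base has fundamental group $\mathbb Z$, so the substitution $\varepsilon=s^e$ splits this component into $e$ holomorphic graphs $\sigma=\sigma_i(s,y)$. The $\sigma_i$ are bounded near $s=0$, so they extend holomorphically there, with value zero. Conjugation permutes these $e$ functions and hence fixes one. That function is real for real arguments, and $\eta(s,y)=(y,\sigma_i(s,y))$ has the required properties. ∎

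For the algebraic part of the argument, put

$$T_{ij}=(x_i-x_j)\cdot(\nabla_i-\nabla_j),\qquad\text{so that}\qquad\nabla R\cdot\nabla=\sum_{i<j}\frac{\gamma_{ij}}{r_{ij}}T_{ij}.$$

**Proposition 2.9.** *Let $N\ge3$ and let $P$ be an irreducible real polynomial on $\mathbb R^{3\times N}$ with $P\circ\tau=-P$. Suppose that*

$$\sum_{i<j}\frac{\gamma_{ij}}{r_{ij}}T_{ij}P=0\tag{3}$$

*at every zero of $P$ with distinct points $x_i$. Then $N\le4$ and $\deg P\ge N-1$.*

*Proof.* Write $x_1=\bar x+z$, $x_2=\bar x-z$ and $w=(\bar x,x_3,\dots,x_N)$. Then $T_{12}=2z\cdot\nabla_z$, and $P$ is odd in $z$. Since $T_{ij}$ does not raise degrees, (F2) gives the implication

$$T_{ij}P=0\text{ on a hypersurface in }\{P=0\}\quad\Longrightarrow\quad T_{ij}P\in\mathbb RP.\tag{4}$$

*Step 1: $P$ is homogeneous in $z$.* Let $\nu\ge1$ be the lowest degree of $P$ in $z$. Consider the connected manifold

$$M=\mathbb S^2\times\{w:\ \bar x,x_3,\dots,x_N\text{ are distinct}\}$$

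and the function $g(\varepsilon,\omega,w)=\varepsilon^{-\nu}P(\varepsilon\omega,w)$. At $\varepsilon=0$ it is nonzero and odd in $\omega$. By (F1) and Lemma 2.8 we obtain an analytic map

$$\mathbf x(s,y)=\big(s^e\omega(s,y),\,w(s,y)\big)\in\{P=0\},\qquad e\text{ odd},$$

written in the coordinates $(z,w)$. After shrinking its domain, it is an immersion of codimension one for $s\ne0$. Indeed, this is true of $(s,y)\mapsto(s^e,\eta(s,y))$, and polar coordinates are a local diffeomorphism for $\varepsilon\neq0$.

Along this map $r_{12}=2|s|^e$, while all other distances are positive and analytic, including at $s=0$. Hence (3) takes the form

$$(T_{12}P)(\mathbf x(s,y))=|s|^eA(s,y)$$

with $A$ analytic. The left side is analytic. Continuing from $s>0$ shows that it equals $s^eA$, and continuing from $s<0$ shows that it equals $-s^eA$. It is therefore zero. By (4), $P$ is homogeneous in $z$, and $T_{12}P=2\nu P$.

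*Step 2: the other distances separate.* Put $d_j=\bar x-x_j$ for $j\ge3$. Fix $k\ge3$ such that $P$ is not proportional to the irreducible quadric $z\cdot d_k$. We claim that $T_{1k}P\in\mathbb RP$.

Since $P$ depends on $z$, it divides none of the polynomials $|d_i|^2-|d_j|^2$ with $i\neq j$. The sets $\{z\times d_j=0\}$ have codimension two. By (F1) and (F2) there is therefore a hypersurface $S\subset\{P=0\}$ on which

$$z\cdot d_k\ne0,\qquad z\times d_j\ne0\ \ (j\ge3),\qquad|d_i|\ne|d_j|\ \ (i\ne j).\tag{5}$$

Fix $(z,w)\in S$. By Step 1 and (5), each $(tz,w)$ with $t>0$ is a zero of $P$ with distinct points. With $q_j(t)=|d_j+tz|^2$, equation (3) along this ray reads

$$p_0(t)+\sum_{j\ge3}\left(\frac{p_j^+(t)}{\sqrt{q_j(t)}}+\frac{p^-_j(t)}{\sqrt{q_j(-t)}}\right)=0.\tag{6}$$

Here $p_0$ and $p_j^\pm$ are polynomials, and $p_j^+(t)=\gamma_{1j}(T_{1j}P)(tz,w)$.

The two roots of $q_j$ are nonreal. They have modulus $|d_j|/|z|$ and real part $-z\cdot d_j/|z|^2$. By (5), a root of $q_k(t)$ is not a root of any other radicand in (6). Analytic continuation around this root changes the sign of exactly one term, so $p_k^+=0$. Setting $t=1$ and applying (4) proves the claim.

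Suppose now that $P$ is proportional to some $z\cdot d_j$, say

$$P=|x_1-x_3|^2-|x_2-x_3|^2.$$

If $N\ge4$, the claim applies with $k=4$. But $T_{14}P=2(x_1-x_4)\cdot(x_1-x_3)\notin\mathbb RP$. Thus $N=3$ and $\deg P=2$, and the proposition holds in this case. We may henceforth assume that $T_{1k}P\in\mathbb RP$ for all $k=2,\dots,N$.

*Step 3: these operators generate a general linear algebra.* For an $N\times N$ matrix $A$ define

$$T_AP(\mathbf x)=\frac{d}{dt}P(\mathbf xe^{tA})\Big|_{t=0}.$$

The matrices for which $T_AP=\kappa(A)P$ with some $\kappa(A)\in\mathbb R$ form a Lie algebra $\mathfrak a$. The functional $\kappa$ is linear and vanishes on commutators.

Let $v_k=e_1-e_k\in\mathbb R^N$ and $M_{jk}=v_jv_k^\top$ for $j,k\ge2$. Then $T_{M_{kk}}=T_{1k}$, so $M_{kk}\in\mathfrak a$. Since $v_j\cdot v_k=1+\delta_{jk}$, we have for $j\ne k$

$$[M_{jj},M_{kk}]=M_{jk}-M_{kj},\qquad[M_{jj},M_{jk}-M_{kj}]=2(M_{jk}+M_{kj}-M_{jj}).$$

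Hence $\mathfrak a$ contains every $M_{jk}$. These matrices span $\mathfrak{gl}(V)$, where $V=(1,\dots,1)^\perp$ has dimension $N-1$. On $\mathfrak{gl}(V)$ the functional $\kappa$ must be a multiple of the trace, and Step 1 gives $\kappa=\nu\operatorname{tr}$.

If $N\ge5$, then for every $\mathbf x\in\mathbb R^{3\times N}$ there is a nonzero $v\in V$ with $\mathbf xv=0$. It follows that

$$0=T_{vv^\top}P(\mathbf x)=\nu|v|^2P(\mathbf x).$$

Thus $P=0$, a contradiction, and so $N\le4$. Finally, if $A$ is the orthogonal projection onto $V$, then $T_A$ is the Euler operator in the relative coordinates. Therefore $\deg P\ge\nu(N-1)\geq N-1$. ∎

**Proof of Theorem 2.4.** By Lemma 2.7 it suffices to find the pole. Translate so that $\mathbf a=0$.

*Step 1: choice of a nodal component.* The ring of analytic germs at $0$ has unique factorization. Write $F=F_0\prod_{k\ge1}F_k^k$, where $F_0$ is a unit and $F_k$ is the product of the irreducible factors of multiplicity $k$. Uniqueness gives $F_k\circ\tau=u_kF_k$ with units $u_k$. From $\tau^2=\mathrm{id}$ and $F\circ\tau=-F$ we obtain

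$$u_k(0)=\pm1,\qquad\prod_{k\ge1} u_k(0)^k=-1.$$

Choose an odd $k$ with $u_k(0)=-1$. Put $G=F_k$ and write $F=G^kG_*$. Then $G$ is square-free and coprime to $G_*$. On $\{x_1=x_2\}$ we have $(1-u_k)G=0$, so $G$ vanishes on this set near $0$. This gives $k\le\ell$.

Let $G_0$ be the lowest homogeneous part of $G$. Then $G_0\circ\tau=-G_0$. Its irreducible factors are even under $\tau$, odd under $\tau$, or exchanged in pairs with even product. Consequently some irreducible factor $P$ is odd and has odd multiplicity $\mu$. It is homogeneous, and $\deg P\le\operatorname{ord}_0F$.

*Step 2: arcs through the coalescence point.* Call a zero of $P$ *good* if it is regular, has distinct points $x_i$, and is not a zero of $G_0/P^\mu$. By (F1) and (F2), good zeros exist and are dense among the regular zeros of $P$.

Let $\Gamma$ be any nonempty relatively open set of good zeros on the unit sphere of $\mathbb R^{3\times N}$. Apply Lemma 2.8 on that sphere to $g(\varepsilon,y)=\varepsilon^{-\deg G_0}G(\varepsilon y)$. We obtain

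$$\mathbf x(s,y)=s^e\eta(s,y)\in\{G=0\},\qquad e\text{ odd},\qquad\eta(0,y)=y\in\Gamma'.$$

For $s\ne0$, the range of the differential of this map is spanned by the vectors

$$\eta+\tfrac se\,\partial_s\eta,\qquad\partial_{y_1}\eta,\ \dots,\ \partial_{y_{3N-2}}\eta.$$

They are analytic through $s=0$, where they form a basis of $\nabla P(y)^\perp$. After shrinking the domain, they have a unit normal $n(s,y)$ that is analytic through $s=0$, with $n(0,y)$ parallel to $\nabla P(y)$. Moreover, for $s\ne0$ the map is an immersion of codimension one into $\Omega_*^N$.

By (F2), $G_*\nabla G$ is nonzero at some point of this immersed hypersurface. If $k\ge3$, that point is a nodal pole of multiplicity $k$, and we are done.

*Step 3: the jump of $\nabla R$.* Let $k=1$ and suppose that $\psi$ has no simple nodal pole. The function

$$\rho(s,y)=n(s,y)\cdot\nabla F(\mathbf x(s,y))$$

is analytic and not identically zero, and $\nabla F=\rho n$ for $s\neq0$. Fix $y$ with $\rho(\cdot,y)\not\equiv0$. For all small $s\ne0$, condition (2) gives

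$$n(s,y)\cdot\nabla U(\mathbf x(s,y))=-\frac{\Delta F(\mathbf x(s,y))}{2\rho(s,y)}.\tag{7}$$

Let $b$ be the limit of $\nabla(U-R)$ at $0$. The field $\nabla R$ is odd and positively homogeneous of degree zero. Since $e$ is odd, the left side of (7) tends to

$$n(0,y)\cdot\big(b\pm\nabla R(y)\big)\qquad\text{as }s\to0^\pm.$$

The right side is meromorphic in $s$. As it stays bounded, its singularity at $s=0$ is removable, and the two limits agree. Therefore $\nabla R(y)\cdot\nabla P(y)=0$.

Since $\Gamma$ was arbitrary, continuity and homogeneity give (3) at all regular zeros of $P$ with distinct points. At the other zeros with distinct points, (3) is trivial because $\nabla P=0$. Proposition 2.9 now yields $N\le4$ and $\operatorname{ord}_0F\ge N-1$, contrary to the hypothesis. ∎

**Proof of Corollary 2.5.** Theorem 2.4 provides a hypersurface $S$ of nodal poles. We show that $\nabla_\theta\psi$ cannot vanish identically on $S$.

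Since $\psi\ne0$, one of the determinants has linearly independent orbitals $h_1,\dots,h_N$. Let $M\not\equiv0$ be the Slater determinant of $h_2,\dots,h_N$, and let $\mathcal B$ be the span of the basis functions available to $h_1$. The derivative of $\psi$ in the direction $h\in\mathcal B$ is

$$e^U\sum_{i=1}^N(-1)^{i+1}h(x_i)M(\hat{\mathbf x}_i).\tag{8}$$

The space $\mathcal B$ contains every product of an affine function of $x$ with a function $v(|x|)$, where $v\in\operatorname{span}\{r^je^{-\alpha_ir}\}$. This radial space has dimension at least $N$. It is a Chebyshev system (see the proof of [6, Lemma 2.8]), so it interpolates arbitrary values at up to $N$ distinct radii.

By (F2) we may shrink $S$ so that at most one equality $|x_i|=|x_j|$ with $i<j$ holds at each of its points. Affine functions separate those two electrons. Hence the values $h(x_1),\dots,h(x_N)$ can be prescribed freely. If (8) vanished on $S$ for all $h$, every $M(\hat{\mathbf x}_i)$ would therefore vanish on $S$.

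Choose a point of $S$ and an index $i$ for which the normal has a nonzero $x_i$-component. Near that point, $\mathbf x\mapsto\hat{\mathbf x}_i$ is a submersion on $S$. Thus $M$ would vanish on an open set, which is impossible.

It remains to show that $\ell=1$ when $B=1$. With $\phi=(h_1,\dots,h_N)^\top$ and $z,\bar x$ as above,

$$\partial_{z_j}F\big|_{z=0}=2\det\big(\partial_j\phi(\bar x),\phi(\bar x),\phi(x_3),\dots,\phi(x_N)\big).$$

The values of $\phi$ span $\mathbb R^N$. So the first two columns are independent for some $j$ and $\bar x$, and the other columns can be chosen to complete a basis. ∎

**Proof of Proposition 2.6.** Write $\psi=Pe^{\tilde U}$, where $P$ is the displayed determinant. In both cases $\Delta P=0$ and $T_{ij}P=2P$. In (i) we also have $x_i\cdot\nabla_iP=P$, and in (ii) we have $\mathbf x\cdot\nabla P=3P$. Substitute these identities into

$$\frac{\Delta\psi}{\psi}=\Delta\tilde U+|\nabla\tilde U|^2+2\,\frac{\nabla\tilde U\cdot\nabla P}{P}.$$

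With $\beta(r)=(2-8u'(r))/r-2u''(r)$, the two local energies are

$$\sum_{i<j}\beta(r_{ij})-|\nabla\tilde U|^2\qquad\text{and}\qquad36+\sum_{i<j}\big(\beta(r_{ij})+4r_{ij}u'(r_{ij})\big)-|\nabla U|^2.$$

Both are bounded, because $u'(r)=\frac14(1+r)^{-2}$. ∎

## 3 Rigidity of the Exceptions

We now drop the assumption on cusps and consider one determinant per spin.

### 3.1 Formulation of the Main Results

**Setting 3.1 (Analytic Orbitals).** Let $\phi=(\phi_1,\dots,\phi_n)^\top:\Omega\to\mathbb R^n$ be analytic, with linearly independent components. Put

$$D(\mathbf x)=\det\big(\phi(x_1),\dots,\phi(x_n)\big),\qquad\operatorname{rk}\phi=\max_{x\in\Omega}\dim\operatorname{span}\{\phi,\partial_1\phi,\partial_2\phi,\partial_3\phi\}(x)-1.$$

The rank counts the functionally independent ratios $\phi_i/\phi_j$. Purely radial orbitals have rank at most one. Any family containing the hydrogenic $1s$ and $2p$ orbitals has rank three.

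**Theorem 3.2.** *Assume Setting 3.1 with $n=N$ and $\operatorname{rk}\phi\ge2$. Let the $\phi_j\in H^2(\mathbb R^3)$ be orthonormal in $L^2$, and let $\psi=D$.*

*(i) Suppose that $D$ has no simple nodal pole, as is the case if $\mathbb E|E|^3<\infty$. Then, after an orthogonal change of orbitals, there are an analytic function $v$ on $\{\phi\ne0\}$ and reals $\varepsilon_j$ such that*

$$(-\Delta+v)\phi_j=\varepsilon_j\phi_j,\qquad j=1,\dots,N.\tag{9}$$

*(ii) Conversely, (9) implies that the local energy is $\mathcal V-\sum_iv(x_i)+\sum_j\varepsilon_j$. In particular, $D$ has no nodal pole if the orbitals have no common zero in $\Omega$.*

For example, hydrogenic orbitals in a spin-polarized atom leave only a constant plus the electron repulsion in the local energy. Its third moment is finite, since $D$ decays exponentially and is $O(r_{ij})$ at collisions. So Theorem 2.4 does need the cusps.

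The rank condition is also needed. For the orbitals $e^{-|x|}$ and $e^{-2|x|}$, the nodal set is $\{|x_1|=|x_2|\}$, and $\Delta D$ vanishes on it by antisymmetry. But $\phi_1\Delta\phi_2-\phi_2\Delta\phi_1=(3-2/|x|)e^{-3|x|}$ is not a quadratic form in the orbitals, as (9) would require.

**Theorem 3.3.** *Assume Setting 3.1 with $\operatorname{rk}\phi=3$. Let $D'\ne0$ be a Slater determinant of $n'\ge1$ analytic orbitals. In Setting 2.1 with $N=n+n'$, let*

$$\psi(\mathbf x,\mathbf y)=\exp\Big(U^\uparrow(\mathbf x)+U^\downarrow(\mathbf y)+\sum_{i,j}u(|x_i-y_j|)\Big)D(\mathbf x)D'(\mathbf y),$$

*where $U^\uparrow\in C^2(\Omega^n_*)$, $U^\downarrow\in C^2(\Omega^{n'}_*)$, and $u$ is analytic on $(0,\infty)$. Unless $u(r)=\kappa r^2+\kappa'$ for some constants $\kappa,\kappa'$, the function $\psi$ has a simple nodal pole and $\mathbb E|E|^3=\infty$.*

The exception occurs. For each spin, take closed oscillator shells $x^\alpha e^{-|x|^2}$, $|\alpha|\le m$. Each determinant is a Gaussian times the antisymmetric polynomial of lowest degree, which is homogeneous, harmonic and translation invariant. Condition (2) then holds for $U^\uparrow=U^\downarrow=0$ and $u(r)=\kappa r^2$.

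### 3.2 Proof of the Main Results

For an analytic map $\chi$ with values in $\mathbb R^n$, let $D_\chi$ be the derivative at $\varepsilon=0$ of the determinant formed from $\phi+\varepsilon\chi$. Both theorems follow from a description of the variations that leave the nodal set fixed to first order. It is an infinitesimal relative of the fundamental theorem of projective geometry.

**Proposition 3.4.** *Let $\operatorname{rk}\phi\ge2$, let $O\subset\Omega$ be a nonempty connected open set, and let $\chi:O\to\mathbb R^n$ be analytic. Suppose that $D_\chi=0$ at every regular zero of $D$ in $O^n$ with distinct points. Then*

$$\chi=v\phi+A\phi\quad\text{on }O\cap\{\phi\ne0\}$$

*for an analytic scalar function $v$ and a constant matrix $A$.*

We first localize. Choose $x_0\in O$ near which $\phi\neq0$ and $\phi,\partial_1\phi,\partial_2\phi,\partial_3\phi$ span a space of dimension at least three. For $x$ near $x_0$,

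$$\text{the map }\ \phi(x)^\perp\ni f\mapsto\nabla(f\cdot\phi)(x)\ \text{ has rank at least two.}\tag{10}$$

Pick $f_0\perp\phi(x_0)$ with $\nabla(f_0\cdot\phi)(x_0)\ne0$. The implicit function theorem gives a small open box $Q\ni x_0$ and a ball $\mathcal U\ni f_0$ with the following property. For $f\in\mathcal U$, the gradient of $f\cdot\phi$ does not vanish on $Q$, and

$$S_f=\{x\in Q:\ f\cdot\phi(x)=0\}$$

is a graph over a fixed rectangle, depending analytically on $f$. In particular, $S_f$ is connected.

**Lemma 3.5.** *Let $\mathcal U'\subset\mathcal U$ be an open ball, and let $g:\mathcal U'\to\mathbb R^n$ and $\chi:Q\to\mathbb R^n$ be analytic. Suppose that $f\cdot\chi=g(f)\cdot\phi$ on $S_f$ for every $f\in\mathcal U'$. Then $\chi=v\phi+A\phi$ on $Q$, with $v$ analytic and $A$ constant, and $g(f)-A^\top f\in\mathbb Rf$ for all $f\in\mathcal U'$.*

*Proof.* Division by $f\cdot\phi(x)$ gives an analytic function $\lambda$ on $\mathcal U'\times Q$ with

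$$f\cdot\chi(x)-g(f)\cdot\phi(x)=\lambda(f,x)\,f\cdot\phi(x).\tag{11}$$

Fix $f_1\in\mathcal U'$ and write $f=f_1+h$. Let $g_k(h)$ and $\lambda_k(h,x)$ be the Taylor terms of degree $k$ in $h$. For $x\in S_{f_1}$ and $k\ge1$, the terms of degree $k+1$ in (11) give

$$\big(g_{k+1}(h)+\lambda_k(h,x)\,h\big)\cdot\phi(x)=0\qquad\text{for all }h.\tag{12}$$

Let $\Lambda_k$ be the set of complex homogeneous polynomials $p$ of degree $k$ for which the linear map

$$\mathbb C^n\ni y\mapsto\big(g_{k+1}(h)+p(h)\,h\big)\cdot y\in\mathbb C[h]$$

has a nontrivial kernel. This set is algebraic, since it is defined by the vanishing of minors.

It is also bounded. A product of nonzero polynomials is nonzero, so compactness gives $\|p(h)\,(h\cdot y)\|\ge c\|p\|\,|y|$ in any fixed norms. On the other hand, $\|g_{k+1}\cdot y\|\le C|y|$. Hence $\|p\|\le C/c$ on $\Lambda_k$.

A bounded complex affine algebraic set is finite. By (12), $x\mapsto\lambda_k(\cdot,x)$ maps the connected surface $S_{f_1}$ continuously into $\Lambda_k$, so it is constant there. Thus, if $\xi$ is tangent to $S_{f_1}$ at $x$, all Taylor terms of positive degree of $f\mapsto\xi\cdot\nabla_x\lambda(f,x)$ vanish. That function is therefore constant on $\mathcal U'$.

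Now fix $f,f'\in\mathcal U'$. We have shown that $\nabla_x\big(\lambda(f,x)-\lambda(f',x)\big)$ is normal to every surface $S_{f_1}$, $f_1\in\mathcal U'$, that passes through $x$. These surfaces fill a nonempty open set. By (10), two of them with independent normals pass through each of its points. So the gradient vanishes on that open set, and hence on $Q$.

It follows that $\lambda(f,x)=v(x)+\kappa(f)$, and (11) becomes

$$f\cdot(\chi-v\phi)=\big(g(f)+\kappa(f)f\big)\cdot\phi.$$

Taking $n$ linearly independent vectors $f\in\mathcal U'$ gives $\chi-v\phi=A\phi$ for a constant matrix $A$. Since the $\phi_j$ are independent on $Q$, we then have $g(f)+\kappa(f)f=A^\top f$. ∎

**Proof of Proposition 3.4.** Let

$$m=\max_{f\in\mathcal U}\dim\operatorname{span}\phi(S_f)\le n-1.$$

Choose a maximizing $f$, and $m$ points of $S_f$ whose images are independent. Moving these points with the graph, we obtain a basis of $\operatorname{span}\phi(S_f)$ that depends analytically on $f$ in a smaller ball $\mathcal U'$.

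We claim that $m=n-1$. Otherwise, after shrinking $\mathcal U'$, there is an analytic vector $g(f)\perp\phi(S_f)$ with $g(f)\notin\mathbb Rf$. Lemma 3.5 with $\chi=0$ gives $A\phi=-v\phi$. The continuous function $-v$ takes values in the spectrum of $A$, so it is constant. Since $\phi(Q)$ spans $\mathbb R^n$, the matrix $A$ is scalar. The lemma then gives $g(f)\in\mathbb Rf$, a contradiction.

Denote the chosen points by $x_2(f),\dots,x_n(f)$. Their images form a basis of $f^\perp$, so

$$\det\big(y,\phi(x_2),\dots,\phi(x_n)\big)=\delta(f)\,f\cdot y\qquad(y\in\mathbb R^n)$$

with $\delta(f)\ne0$. Define an analytic vector $g(f)\in f^\perp$ by $g(f)\cdot\phi(x_i)=f\cdot\chi(x_i)$ for $i\ge2$.

Let $x_1$ be any other point of $S_f$, and write $\phi(x_1)=\sum_{i\ge2}c_i\phi(x_i)$. Then $(x_1,\dots,x_n)$ is a zero of $D$. It is regular, because $\nabla_1D=\delta(f)\nabla(f\cdot\phi)(x_1)\neq0$. Multilinearity of the determinant gives

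$$0=D_\chi=\delta(f)\Big(f\cdot\chi(x_1)-\sum_{i\ge2}c_i\,f\cdot\chi(x_i)\Big)=\delta(f)\big(f\cdot\chi(x_1)-g(f)\cdot\phi(x_1)\big).$$

Lemma 3.5 now yields $\chi=v\phi+A\phi$ on $Q$. The analytic identity $(\chi-A\phi)\wedge\phi=0$ extends to all of $O$, which proves the proposition. ∎

**Proof of Theorem 3.2.** If $\mathbb E|E|^3<\infty$, there is no simple nodal pole by Lemma 2.7. In the absence of such poles, $\Delta D=D_{\Delta\phi}$ vanishes at all regular zeros in $\Omega_*^N$. Proposition 3.4 gives $\Delta\phi=v\phi+A\phi$. By Green's identity and orthonormality,

$$0=\int_{\mathbb R^3}(\phi_k\Delta\phi_j-\phi_j\Delta\phi_k)=A_{jk}-A_{kj}.$$

Diagonalizing the symmetric matrix $A$ gives (9). Part (ii) follows by applying $\sum_i(-\Delta_i+v(x_i))$ to $D$. ∎

**Proof of Theorem 3.3.** Suppose that there is no simple nodal pole. Choose a ball $O\subset\Omega$ on which $\phi,\partial_1\phi,\partial_2\phi,\partial_3\phi$ are independent, and a disjoint ball $O'\subset\Omega$. Translate so that $O'$ is centred at $0$, and put $\tilde u(x)=u(|x|)$.

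*Step 1: a finite-dimensional Lie algebra.* Let $\mathfrak g$ be the space of analytic vector fields $\xi$ on $O$, viewed as derivations, such that

$$\xi\phi=v\phi+A\phi$$

for some analytic $v$ and constant $A$. It is a Lie algebra, because

$$[\xi,\xi']\phi=(\xi v'-\xi'v)\phi+[A',A]\phi.$$

It is finite-dimensional, because $A=0$ forces $\xi=0$ by the choice of $O$.

Let $\mathbf x\in O^n$ be a regular zero of $D$ with distinct points. Condition (2) gives

$$\Delta D+2\nabla U^\uparrow\cdot\nabla D+2\sum_{i,j}\nabla\tilde u(x_i-y_j)\cdot\nabla_iD=0$$

for a dense set of $\mathbf y\in(O')^{n'}$, and hence for all such $\mathbf y$. Differentiate in $y_1$ at $y_1=0$. For every multi-index with $|\alpha|\ge1$, the field $\xi=\nabla\partial^\alpha\tilde u$ then satisfies $D_{\xi\phi}(\mathbf x)=0$. By Proposition 3.4,

$$\nabla\partial^\alpha\tilde u\in\mathfrak g\qquad\text{for all }|\alpha|\ge1.\tag{13}$$

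*Step 2: $\tilde u$ is a polynomial.* By (13) and analytic continuation, $\tilde u$ and its derivatives span a finite-dimensional complex space of functions on $\mathbb R^3\setminus\{0\}$. This space is invariant under differentiation and rotations. The joint eigenvalues of $(\partial_1,\partial_2,\partial_3)$ on it form a finite rotation-invariant subset of $\mathbb C^3$, which must be $\{0\}$. The three derivatives therefore act nilpotently. So $\tilde u$ is a radial polynomial, say of degree $2m$.

*Step 3: its degree is at most two.* Suppose that $m\ge2$, and write $t=(t_1,t_2,t_3)$ for the coordinates on $\mathbb R^3$. Then

$$\Delta^{m-2}\tilde u=c|t|^4+c'|t|^2+c'',\qquad c\ne0.$$

Applying $\nabla\partial_i\Delta$ and $\nabla\partial_i$ to this function, we see from (13) that $\mathfrak g$ contains the fields

$$\partial_i\qquad\text{and}\qquad\xi_i=|t|^2\partial_i+2t_i\,(t\cdot\nabla),\qquad i=1,2,3.$$

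The brackets $[\partial_i,\xi_i]=4t_i\partial_i+2\,t\cdot\nabla$ sum to $10\,t\cdot\nabla$, so each $t_i\partial_i$ lies in $\mathfrak g$. Hence so do

$$[t_2\partial_2,\xi_1]=2t_2^2\partial_1\qquad\text{and}\qquad[t_1\partial_1,\xi_2]=2t_1^2\partial_2.$$

Finally, a direct computation gives

$$\big(\operatorname{ad}(t_2^k\partial_1)\big)^3(t_1^2\partial_2)=-6k\,t_2^{3k-1}\partial_1.$$

Starting from $k=2$, this produces polynomial fields of unbounded degree in $\mathfrak g$, contradicting Step 1. Therefore $m\le1$. The statement about the third moment follows from Lemma 2.7. ∎

## 4 Conclusion

For five or more electrons, an analytic antisymmetric factor and a Jastrow factor with cusps always produce a nodal pole. Within this class, which includes standard Slater–Jastrow functions and the Psiformer, power-law tails cannot be removed by training or by enlarging the model. Clipping as in [6] and modified sampling as in [15] thus address a difficulty that is present even at the optimal parameters.

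Our proofs give no lower bound on the constants in front of the tails, and these constants may become small as an ansatz improves. It also remains open whether architectures that feed interelectronic distances into the determinants can avoid nodal poles while satisfying the cusp conditions.
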